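\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\title{A Short Proof of the Entropy Jump for Independent Sums\\ under a Restricted Poincar\'e Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the entropy jump inequality of Yao and Yuan, with a constant at least as large as theirs. It concerns two independent real random variables with finite variances, entropies and restricted Poincar\'e constants. The proof averages two integration by parts formulas for the sum whose error terms are orthogonal. The main lemma also yields their central limit theorem in $L^1$, for uniformly bounded restricted Poincar\'e constants, without its entropy condition.

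\section{Introduction}

\begin{definition}
For a real random variable $X$ with density $f$, the differential entropy is $h(X)=-\int_\R f\ln f$.
\end{definition}

\begin{definition}
If $f$ has an absolutely continuous version, the score of $X$ is the random variable $\rho_X=f'(X)/f(X)$ and the Fisher information is $J(X)=\E\rho_X^2$. Otherwise $J(X)=\infty$.
\end{definition}

For independent $X$ and $Y$, the entropy power inequality shows that the entropy of $(X+Y)/\sqrt2$ is at least the average of $h(X)$ and $h(Y)$. The difference is called the entropy jump. Carlen and Soffer (1991) \cite{CS} used lower bounds on it to prove central limit theorems. For i.i.d.\ summands satisfying a Poincar\'e inequality, explicit bounds were found by Ball, Barthe and Naor (2003) \cite{BBN}, through a variational formula for $J$, and by Johnson and Barron (2004) \cite{JB}, through projections of the score. The projection method was developed further by Johnson (2020) \cite{J}, and in $\R^d$ by Deng, Wang and Xu (2026) \cite{DWX} and Maitre (2026) \cite{M}.

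Yao and Yuan (2024) \cite{YY} applied that method to summands with different laws. We prove their entropy jump theorem in the following form. Let $X,Y$ be independent, with finite variances and entropies, and with restricted Poincar\'e constants at most $R<\infty$. Put $\sigma^2=(\V X+\V Y)/2$. Then
\begin{equation}\label{main}
h\Big(\frac{X+Y}{\sqrt2}\Big)-\frac{h(X)+h(Y)}2
\ge\min\Big\{\frac{\sigma^2}{\sigma^2+2R},\frac12\Big\}
\Big[\frac12\ln(2\pi e\sigma^2)-\frac{h(X)+h(Y)}2\Big].
\end{equation}

The idea is as follows. Take $X,Y$ centered, with $\sigma=1$ and finite Fisher information, and let $S=X+Y$. Any random variable $M$ with $\E[M\varphi(S)]=2\E\varphi'(S)$ for all test functions $\varphi$ gives the bound $4J(S)\le\E M^2$. Two such variables are
\[
S+A=-\rho_X-\rho_Y
\qquad\text{and}\qquad
S+W=S+\alpha_X\rho_Y+\alpha_Y\rho_X,
\]
where $\alpha_X,\alpha_Y$ are the Stein kernels of $X,Y$ minus their means. The variables $S,A,W$ are orthogonal, and $\E W^2\le2R\,\E A^2$. Hence a weighted average of the two choices reduces the error $\E A^2$ by the factor $2R/(1+2R)$.

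This one step replaces the projection onto additive functions, the lower bound for its residual, and the geometric comparison in \cite{JB,YY}. The score of the sum is never differentiated. Nor is the Poincar\'e constant of any convolution needed, which closes a gap in \cite{YY} (Remark \ref{gap}).

The first choice of $M$ goes back to Stam (1959) \cite{Stam} and Blachman (1965) \cite{Bl}. The second is, for equal variances, a formula of Nourdin, Peccati and Swan (2014) \cite[Lemma III.1]{NPS}. The Hilbert space construction of Stein kernels from a Poincar\'e inequality is taken from Courtade, Fathi and Pananjady (2019) \cite{CFP}. Bounding $J$ by a well-chosen competitor is the strategy of \cite{BBN}, and the pairing with the score of the other summand occurs in dual form in \cite{JB}. What we add is the orthogonal averaging, together with a kernel estimate (Lemma \ref{kernel}) that is proportional to the Cram\'er--Rao defect $\V-1/J$ and survives Gaussian smoothing.

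\section{Fisher Information under Convolution}

\begin{definition}[\cite{JB}]
The restricted Poincar\'e constant $R_X^*$ is the least $R\in[0,\infty]$ such that
\[
\V g(X)\le R\,\E g'(X)^2
\]
for every absolutely continuous $g$ with $\E g(X)^2<\infty$ and $\E g'(X)=0$. Dropping the condition $\E g'(X)=0$ gives the ordinary Poincar\'e constant.
\end{definition}

Under $X\mapsto aX+b$ with $a\ne0$, the constant $R_X^*$ is multiplied by $a^2$, the information $J(X)$ is divided by $a^2$, and $h(X)$ increases by $\ln|a|$.

For $t=0$, the next inequality is due to Johnson and Barron \cite{JB} in the i.i.d.\ case and to Yao and Yuan \cite[Theorem 5.1]{YY} in general. We need it along the whole Ornstein--Uhlenbeck flow, with a hypothesis on the initial variables only.

\begin{proposition}\label{fisher}
Let $X,Y$ be independent, with densities and finite variances, and suppose that $R_X^*,R_Y^*\le R<\infty$. Put $\sigma^2=(\V X+\V Y)/2$ and
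\[
X_t=\sqrt{1-t}\,X+\sigma\sqrt t\,G_1,\qquad Y_t=\sqrt{1-t}\,Y+\sigma\sqrt t\,G_2,\qquad 0\le t<1,
\]
where $G_1,G_2$ are standard normal and $X,Y,G_1,G_2$ are independent. If $t=0$ or $R\ge\sigma^2/2$, then
\begin{equation}\label{FI}
J\Big(\frac{X_t+Y_t}{\sqrt2}\Big)-\frac1{\sigma^2}
\le\frac{2R}{\sigma^2+2R}\Big[\frac{J(X_t)+J(Y_t)}2-\frac1{\sigma^2}\Big].
\end{equation}
\end{proposition}

The proof is in Section \ref{proof}, which uses nothing from Sections \ref{jump} and \ref{clt}.

\section{The Entropy Jump}\label{jump}

For i.i.d.\ variables of variance one and ordinary Poincar\'e constant $C$, inequality \eqref{main} holds with the factor $1/(2+2C)$ by \cite{BBN}, and with $1/(1+2C)$ by \cite{JB}. Both proofs pass from information to entropy by the following classical identity, and so does ours.

\begin{theorem}[de Bruijn's identity \cite{Barron,MB}]
Let $X$ have a density and finite variance, and let $G$ be an independent standard normal variable. Then, as an equality in $(-\infty,\infty]$,
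\begin{equation}\label{dB}
\frac12\ln(2\pi e)-h(X)=\int_0^1\big[J(\sqrt{1-t}\,X+\sqrt t\,G)-1\big]\frac{dt}{2(1-t)}.
\end{equation}
\end{theorem}

The substitution $u=t/(1-t)$ turns the right side into the familiar $\frac12\int_0^\infty[J(X+\sqrt u\,G)-\frac1{1+u}]\,du$.

\begin{theorem}\label{EJ}
Let $X,Y$ be independent real random variables with densities, finite variances and finite entropies. If $R_X^*,R_Y^*\le R<\infty$, then \eqref{main} holds with $\sigma^2=(\V X+\V Y)/2$.
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$, and replace $R$ by $\max\{R,1/2\}$. The factor in \eqref{main} is unchanged and equals $1/(1+2R)$. We have
\[
\frac{X_t+Y_t}{\sqrt2}=\sqrt{1-t}\,\frac{X+Y}{\sqrt2}+\sqrt t\,\frac{G_1+G_2}{\sqrt2},
\]
and $(G_1+G_2)/\sqrt2$ is standard normal. So integrating \eqref{FI} against $dt/(2(1-t))$ and using \eqref{dB} gives
\[
\frac12\ln(2\pi e)-h\Big(\frac{X+Y}{\sqrt2}\Big)
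\le\frac{2R}{1+2R}\Big[\frac12\ln(2\pi e)-\frac{h(X)+h(Y)}2\Big].
\]
Rearranging gives \eqref{main}. Finiteness of the entropies is used only in this rearrangement.
\end{proof}

\begin{remark}
Theorem 3.4 of \cite{YY} assumes absolutely continuous densities on $\R$. These are bounded, so the entropies are finite. It also assumes $R\ge R_G^*=1/2$, and its proof gives the factor $m/(m+2R)$ with $m=\min\{\V X,\V Y,1\}$. Since $m\le\sigma^2$ and $m\le1\le2R$, this is at most the factor in \eqref{main}. The bracket in \eqref{main} is nonnegative, because normal laws maximize entropy at given variance and $\ln$ is concave. Thus Theorem \ref{EJ} contains that theorem, including its explicit constant.
\end{remark}

\begin{remark}\label{gap}
The proof in \cite{YY} relies on the assertion, numbered (3.1) there, that $R^*_{\lambda X+\sqrt{1-\lambda^2}Y}\le\max\{R_X^*,R_Y^*\}$. This fails in general. For independent $X,Y$ uniform on $[-1,1]$, the condition $\E g'(X)=0$ means $g(-1)=g(1)$, so $R_X^*=R_Y^*=1/\pi^2$ by Wirtinger's inequality. But $g(x)=x^2$ gives
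\[
R^*_{(X+Y)/\sqrt2}\ge\frac{4/15-1/9}{4/3}=\frac7{60}>\frac1{\pi^2}.
\]
The assertion is true for the ordinary Poincar\'e constant. El Fartass, Gavalakis and Kontoyiannis (2026) \cite[proof of Theorem 2.3]{EGK} integrate the information inequality of \cite{YY} with that larger constant, using the same normalization $\sigma=1$ as above.
\end{remark}

\section{A Central Limit Theorem for Independent Sums}\label{clt}

The central limit theorem of \cite{YY} is proved there by iterating the entropy jump. It follows more directly from the case $t=0$ of Lemma \ref{kernel} below. The deduction is a standard use of Stein's method \cite{Stein}, as in Cacoullos, Papathanasiou and Utev (1994) \cite{CPU}. Write $\gamma_v$ for the density of $\mathcal N(0,v)$.

\begin{theorem}
Let $X_1,X_2,\dots$ be independent and centered, with densities and finite variances, and suppose that $R^*_{X_i}\le R<\infty$ for all $i$. Let $p_n$ and $v_n$ be the density and variance of $S_n=(X_1+\dots+X_n)/\sqrt n$. Then
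\[
\|p_n-\gamma_{v_n}\|_{L^1}\le4\sqrt{\frac{R}{nv_n}}.
\]
In particular, $p_n\to\gamma_{\sigma^2}$ in $L^1$ along any subsequence on which $v_n\to\sigma^2\in(0,\infty)$.
\end{theorem}

The subsequence $n=2^k$ gives \cite[Theorem 4.1]{YY}, without its stable entropy condition. We do not treat the corollaries that follow it in \cite{YY}.

\begin{proof}
Fix $n$ and rescale so that $v_n=1$. Apply Lemma \ref{kernel} with $t=0$ to each $X_i$, conditionally on the others. For Lipschitz $\varphi$ this gives
\[
\E[S_n\varphi(S_n)-\varphi'(S_n)]=\E[\bar\alpha\,\varphi'(S_n)],\qquad\bar\alpha=\frac1n\sum_{i=1}^n\alpha_i.
\]
The $\alpha_i$ are independent and centered, with $\E\alpha_i^2\le R\V X_i$. Hence $\E\bar\alpha^2\le R/n$.

Given a Borel function $f$ with $|f|\le1$, put $f_0=f-\int f\gamma_1$ and
\[
\varphi(x)=e^{x^2/2}\int_x^\infty f_0(y)e^{-y^2/2}dy=-e^{x^2/2}\int_{-\infty}^xf_0(y)e^{-y^2/2}dy .
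\]
Then $x\varphi-\varphi'=f_0$ almost everywhere. From $|x|\int_{|x|}^\infty e^{-y^2/2}dy\le e^{-x^2/2}$ we get $|x\varphi|\le2$, so $|\varphi'|\le4$. Therefore $|\E f_0(S_n)|\le4\sqrt{R/n}$, and we take the supremum over $f$. The last claim holds because $v\mapsto\gamma_v$ is continuous in $L^1$.
\end{proof}

\section{Proof of Proposition \ref{fisher}}\label{proof}

In this section $\|\cdot\|$ is the $L^2$ norm of a random variable, and $\varphi$ ranges over all Lipschitz functions on $\R$.

\subsection{Preparation}

We recall three standard facts. Let $U$ have density $f$ and finite variance. First, if $J(U)<\infty$, then $f\varphi$ and $(f\varphi)'$ are integrable, so $\int(f\varphi)'=0$. That is,
\begin{equation}\label{ibp}
\E[\rho_U\varphi(U)]=-\E\varphi'(U);\qquad\text{in particular }\ \E\rho_U=0,\quad\E[U\rho_U]=-1.
\end{equation}
Second, for any $M\in L^2$,
\begin{equation}\label{var}
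\E[M\varphi(U)]=\E\varphi'(U)\ \text{ for all }\varphi\quad\Longrightarrow\quad J(U)\le\|M\|^2.
\end{equation}
Indeed, the distributional derivative of $f$ is then the integrable function $-\E[M\mid U=\cdot\,]f$, so $\rho_U=-\E[M\mid U]$. Third, for standard normal $G$,
\begin{equation}\label{gauss}
\V\varphi(G)\le\tfrac12\E\varphi'(G)^2+\tfrac12\big(\E\varphi'(G)\big)^2.
\end{equation}
In terms of the coefficients $c_k$ of $\varphi$ in the orthonormal Hermite basis, this reads $\sum_{k\ge1}c_k^2\le\frac12\sum_{k\ge1}kc_k^2+\frac12c_1^2$.

The Poincar\'e hypothesis enters only through the next lemma.

\begin{lemma}\label{kernel}
Let $X$ be centered, with a density, finite variance and $R_X^*\le R<\infty$. Let $U=\sqrt{1-t}\,X+\sqrt t\,G$, where $0\le t<1$ and $G$ is an independent standard normal variable. Suppose that $t=0$ or $R\ge1/2$. Then there are centered variables $\alpha=\alpha(X)$ and $\beta=\beta(U)$ such that
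\begin{gather}
\E[U\varphi(U)]=\E\big[(\V U+\alpha+\sqrt t\,\beta)\,\varphi'(U)\big]\quad\text{for all }\varphi,\label{stein}\\
\|\alpha\|^2+\|\beta\|^2\le R\,\delta,\qquad\text{where }\ \delta=\V U-1/J(U).\label{size}
\end{gather}
\end{lemma}

\begin{proof}
Let $g$ be Lipschitz with $\E g'(U)=0$, and put $b=\E[g'(U)\mid X]$. As a function of $X$, the variable $\E[g(U)\mid X]$ is Lipschitz with centered derivative $\sqrt{1-t}\,b$. Bound its variance by the definition of $R_X^*$, and bound $\V(g(U)\mid X)$ by \eqref{gauss}. Since $t/2\le tR$,
\[
\V g(U)\le(1-t)R\|b\|^2+\frac t2\|g'(U)\|^2+\frac t2\|b\|^2\le R\big(\|b\|^2+t\|g'(U)\|^2\big).
\]
Put $\widetilde U=U+\rho_U/J(U)$, or $\widetilde U=U$ if $J(U)=\infty$. By \eqref{ibp}, $\widetilde U$ is centered, $\|\widetilde U\|^2=\delta$, and $\E[Ug(U)]=\E[\widetilde Ug(U)]$. The Cauchy--Schwarz inequality gives
\[
\big(\E[Ug(U)]\big)^2\le R\,\delta\,\big(\|b\|^2+t\|g'(U)\|^2\big).
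\]
Thus $\E[Ug(U)]$ is a linear functional, of norm at most $\sqrt{R\delta}$, of the pair $(b,\sqrt t\,g'(U))$. These pairs form a subspace of $L_0^2(X)\oplus L_0^2(U)$, where $L_0^2$ denotes the centered square-integrable functions of a variable. The Riesz representation theorem gives $(\alpha,\beta)$ in this direct sum satisfying \eqref{size} and
\[
\E[Ug(U)]=\E[\alpha b]+\sqrt t\,\E[\beta g'(U)]=\E[(\alpha+\sqrt t\,\beta)g'(U)].
\]
Taking $g(x)=\varphi(x)-x\,\E\varphi'(U)$ yields \eqref{stein}.
\end{proof}

\subsection{Proof of (\ref{FI})}

Translate and rescale so that $X,Y$ are centered and $\sigma=1$. We may assume that $J_1=J(X_t)$ and $J_2=J(Y_t)$ are finite. Let $\rho_1,\rho_2$ be the scores of $X_t,Y_t$, and let $(\alpha_1,\beta_1)$, $(\alpha_2,\beta_2)$ be given by Lemma \ref{kernel} for these two variables. Put
\[
S=X_t+Y_t,\qquad A=-S-\rho_1-\rho_2,\qquad W=(\alpha_1\rho_2-\beta_2G_1)+(\alpha_2\rho_1-\beta_1G_2).
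\]
Then $\|S\|^2=2$. By \eqref{ibp} and independence, $\E[SA]=0$ and $\|A\|^2=J_1+J_2-2$. Each of the four terms of $W$ is a centered function of $(X,G_1)$ times a centered function of $(Y,G_2)$. So $W$ is orthogonal to $X_t,Y_t,\rho_1,\rho_2$, and hence to $S$ and $A$.

\medskip\noindent\emph{Two identities.} For all $\varphi$,
\begin{equation}\label{two}
\E[(S+A)\varphi(S)]=2\E\varphi'(S)=\E[(S+W)\varphi(S)].
\end{equation}
The first equality is \eqref{ibp}, applied to each summand with the other fixed. In the same way, \eqref{stein} gives
\[
\E[S\varphi(S)]=2\E\varphi'(S)+\E\big[(\alpha_1+\alpha_2+\sqrt t\,\beta_1+\sqrt t\,\beta_2)\varphi'(S)\big].
\]
The last term equals $-\E[W\varphi(S)]$. Indeed, integration by parts in $Y_t$ and in $G_1$, respectively, gives
\[
\E[\alpha_1\rho_2\varphi(S)]=-\E[\alpha_1\varphi'(S)],\qquad\E[\beta_2G_1\varphi(S)]=\sqrt t\,\E[\beta_2\varphi'(S)],
\]
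and likewise with the indices exchanged. This proves \eqref{two}.

\medskip\noindent\emph{The norm of $W$.} Put $q_i=\max\{J_i,1\}$ and $d_i=1-1/J_i$. Both are nondecreasing functions of $J_i$, so $(q_1-q_2)(d_1-d_2)\ge0$. Also $q_id_i\le J_i-1$. Since $\alpha_1$ depends on $X$ alone, $\E[\alpha_1G_1]=0$, and therefore
\[
\|\alpha_1\rho_2-\beta_2G_1\|^2=J_2\|\alpha_1\|^2+\|\beta_2\|^2\le q_2\big(\|\alpha_1\|^2+\|\beta_2\|^2\big).
\]
The same holds with the indices exchanged. By the triangle and Cauchy--Schwarz inequalities, followed by \eqref{size} and $\V X_t+\V Y_t=2$,
\begin{align*}
\|W\|^2&\le(q_1+q_2)\sum_{i=1}^2\big(\|\alpha_i\|^2+\|\beta_i\|^2\big)\le R(q_1+q_2)(d_1+d_2)\\
&\le2R(q_1d_1+q_2d_2)\le2R\|A\|^2.
\end{align*}

\noindent\emph{Averaging.} Let $\theta=2R/(1+2R)$. By \eqref{two}, we may apply \eqref{var} to $S$ with $M=\frac12(S+\theta A+(1-\theta)W)$. Orthogonality and $\theta^2+2R(1-\theta)^2=\theta$ give
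\[
2J(S/\sqrt2)=4J(S)\le2+\theta^2\|A\|^2+(1-\theta)^2\|W\|^2\le2+\theta\,(J_1+J_2-2).
\]
This is \eqref{FI}. \qed

\end{document}
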